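# A √(log m) weight threshold for sequential unicolor clustering: Case study of Gaussian noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A unicolor cluster is an $\ell_1$ ball, on at most $k$ of $n$ genes, that contains affected cases and no unaffected control. Huynh and Hormozdiari relaxed the search for a large cluster by attaching weights to the genes. We ask whether the weights make the search easier, and how unequal they must be to do so. We study $m$ samples of independent Gaussian noise, each a case with fixed probability $p$. Here $m$ and $n$ are polynomially related, and $k\to\infty$ is at most polylogarithmic.

With or without weights, the optimum covers $(1+o(1))k\ln n/\ln(1/p)$ cases. If the ratio between weights may be a large constant times $\sqrt{\ln m}$, one pass over the genes, keeping one candidate gene set, finds a nearly optimal cluster. If the ratio must be $o(\sqrt{\ln m})$, sequential search with $W$ candidates is, to first order, no better than testing $W$ gene sets blindly. It then needs $n^{(1-o(1))k}$ candidates to approach the optimum. In the same range, algorithms that are stable under resampling of genes reach only a vanishing fraction of the optimum.

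## 1 Introduction

A false prediction of a severe disorder is costly. It is therefore reasonable to predict only for samples in a region where no unaffected control has been seen. The Odin framework of Huynh and Hormozdiari [1] follows this principle. Its underlying problem, Unicolor Clustering with Dimensionality Reduction (UCDR), asks for $k$ genes and an $\ell_1$ ball on them that covers as many cases as possible and no control. Those authors show that a decision version is NP-complete. They then pass to a weighted relaxation (WUCDR), solve it by a heuristic, and take $k=O(\log m)$ to limit overfitting.

Both problems require a choice of $k$ genes out of $n$, so it is not evident that the relaxation is any easier. Weights might create larger clusters, or they might make clusters of the same size easier to find.

**The weight spread problem:** The *spread* of a cluster is the ratio of its largest weight to its smallest nonzero weight. UCDR has spread 1, and WUCDR allows any spread. *How much spread is needed before weights help?*

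**Earlier work:** Eiben et al. [2] study the worst-case complexity of a related problem with sparse hyperspheres. On noise, Fan, Shao and Zhou [3] determine the largest spurious correlation of a few selected variables. For independent variables it is governed by the top marginal statistics. Gamarnik and Zadik [4] analyze regression with binary coefficients, including a pure noise model and an overlap gap. Perceptron capacity has been studied under variable selection by the replica method [5], and for online algorithms with binary weights [6]. These objectives involve all samples. A unicolor cluster in our setting contains a vanishing fraction of the samples, and the search is free to choose which.

Several of our ideas have antecedents. Unequal coefficients make greedy procedures optimal for sparse regression codes [7, 8]. Rejection sampling at a cost given by mutual information appears in [9]. Our sequential model adapts priority branching trees [10]. Our impossibility proofs use resampled continuations as in [11], chains of overlapping solutions as in [12], and a positivity argument in the spirit of [13].

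In this paper, we solve the weight spread problem for sequential search on Gaussian noise. Weights leave the optimum unchanged to first order, and they make it reachable once the spread is of order $\sqrt{\ln m}$. Below that order we determine the first-order trade-off between the number of candidates and the coverage. We know of no earlier result of either kind. Our impossibility results concern the two classes of algorithms in Section 2.2, and not all polynomial-time algorithms.

## 2 Methods

### 2.1 Problem definition and notations

**Training data:** The samples $\mathbf z_1,\dots,\mathbf z_m$ are the rows of an $m\times n$ matrix $Z$ of independent standard normal entries. Its columns are the genes. Independently of $Z$ and of each other, the labels are $y_i=1$ (case) with fixed probability $p\in(0,1)$ and $y_i=0$ (control) otherwise. We write $\mu$ for standard Gaussian measure and $\Phi$ for the normal distribution function.

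**Areas of interest:** An *area* on a gene set $G$, with $1\le |G|\le k$, is a set

$$\mathcal A=\Big\{\mathbf x:\sum_{j\in G}w_j|x_j-c_j|<r\Big\},\qquad w_j>0 .$$

The center and radius are arbitrary, and the spread is $\max_j w_j/\min_j w_j$. An area containing no control is a *unicolor cluster*. Its *coverage* is the number of cases it contains.

**Parameter range:** Throughout, $n\to\infty$ and, for some constant $C_0$,

$$n^{1/C_0}\le m\le n^{C_0},\qquad k\to\infty,\qquad k\le(\ln n)^{C_0}.$$

This includes $k=\Theta(\log m)$. Put

$$D=k\ln n,\qquad s^*=\frac{D}{\ln(1/p)} .$$

Then $\ln m=o(D)$, $k\ln D=o(D)$ and $D=m^{o(1)}$. We write "w.h.p." for "with probability tending to 1".

W.h.p. all entries of $Z$ lie in $[-D,D]$. On such data, a halfspace $\sum_{j\in G}w_jx_j>\theta$ agrees with an area centered at $(D,\dots,D)$. Our constructions use this center. Our impossibility results allow every center.

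### 2.2 Search models

#### 2.2.1 Sequential algorithms

A *sequential algorithm of width $W$* knows the labels, may be randomized, and has unlimited computing power. It keeps a list of at most $W$ sets of at most $k$ genes, initially $\{\emptyset\}$. Each of its $n$ steps has two parts.

1. It names a measurable priority function on columns, depending on everything seen so far. It then reads the unread gene of highest priority. Ties are broken by independent uniform tags attached to the genes.
2. It forms a new list. Each member must be an old member, with or without the gene just read.

Finally it outputs a unicolor cluster on a gene set in its list. The center, weights and radius may be chosen with full knowledge of the data.

Forward stepwise selection, with any score, has width 1. A one-pass beam search has the width of its beam. Screening down to $b$ genes and then searching exhaustively has width at most $(b+1)^k$.

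#### 2.2.2 Stable algorithms

Now let an algorithm see all the data, and let $G(Z)$ be the gene set of its output. Obtain $Z'$ by redrawing each column independently with probability $\alpha$, keeping the labels and the random seed. The algorithm is *stable* if, for some $\alpha\to0$ with $\alpha k\to\infty$, we have $|G(Z)\triangle G(Z')|/k\to0$ in probability. Taking the top $k$ genes under a single-gene score is an example.

### 2.3 One-pass solution for WUCDR

We design an artificial distribution in which a large cluster is present. We then select genes that look as though they came from it. One selection can supply about $\ln n$ units of information, so we choose the weights to keep every gene's requirement below that amount.

Fix $\varepsilon\in(0,1/5)$. Put $q=(1-4\varepsilon)s^*/m$, define $\theta$ by $\Phi(-\theta)=q$, and let

$$\psi(b)=\min\{1,\ \theta(\theta-b)_+/\varepsilon\}^2 .$$

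Let $(X_t)_{0\le t\le1}$ be standard Brownian motion. Given its path, let an artificial label $y$ be $0$ with probability $a\psi(X_1)$ and $1$ otherwise, where $a=(1-p)/\mathbb E\psi(X_1)$. For large $n$ we have $a<1$. This label is $1$ with probability $p$, and it is always $1$ when $X_1>\theta$. Define

$$\pi_t(y\mid b)=\Pr(y\mid X_t=b),\qquad F(t)=\mathbb E\ln\frac{\pi_t(y\mid X_t)}{\pi_0(y\mid 0)},\qquad \Gamma(t)=mF(t)+\varepsilon Dt .$$

We show in Section S.4 that $\Gamma$ is continuous and strictly increasing.

**First Step:** Define $t_j$ by $\Gamma(t_j)=j\Gamma(1)/k$ for $0\le j\le k$, and set $w_j=\sqrt{t_j-t_{j-1}}$. These weights do not depend on the data.

**Second Step:** Form $k$ consecutive blocks of $N=\lfloor n/k\rfloor$ genes, and give each sample the score $S_i=0$. In block $j$, accept each column $\mathbf v$ in turn with probability $\min\{1,\Lambda_j(\mathbf v)/n^{1-\varepsilon}\}$, where

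$$\Lambda_j(\mathbf v)=\prod_{i=1}^m\frac{\pi_{t_j}(y_i\mid S_i+w_jv_i)}{\pi_{t_{j-1}}(y_i\mid S_i)} .$$

At the first acceptance, give this gene weight $w_j$, add $w_jv_i$ to each $S_i$, and go to the next block. If a block has no acceptance, report failure. At the end, output the area corresponding to scores above $\theta$.

This is a sequential algorithm of width 1. Once the weights are computed, it uses $O(mn)$ arithmetic operations and evaluations of $\Phi$ and $\exp$.

## 3 Results

All results assume the data model and parameter range of Section 2.1. The proofs are in the supplementary materials.

### 3.1 Weights do not change the optimum

**Theorem 1.** *W.h.p. the optimal coverages of UCDR and of WUCDR are both $(1+o(1))s^*$.*

With $k=\Theta(\log m)$, noise alone therefore contains unicolor clusters of $\Theta(\log^2 m)$ cases. They flag new cases and new controls at the same rate. A large training coverage is thus not by itself evidence of signal. This does not affect the held-out evaluations in [1].

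### 3.2 Large spread makes the optimum reachable

**Theorem 2.** *For each $\varepsilon\in(0,1/5)$ there is $C=C(\varepsilon,p)$ such that, for large $n$, the weights of Section 2.3 have spread at most $C\sqrt{\ln m}$. W.h.p. the algorithm outputs a unicolor cluster of coverage at least $(1-5\varepsilon)s^*$.*

### 3.3 Small spread reduces sequential search to blind search

**Theorem 3.** *Let $1\le\rho=o(\sqrt{\ln m})$ and $1\le W\le n^k$.*

*(a) Every sequential algorithm of width $W$ whose output has spread at most $\rho$ obtains, w.h.p., coverage at most*

$$\frac{\ln W+o(D)}{\ln(1/p)} .$$

*(b) There are at most $W$ gene sets, fixed independently of the data, such that w.h.p. one of them carries an unweighted unicolor cluster of coverage at least $(\ln W-o(D))/\ln(1/p)$.*

**Theorem 4.** *Let $1\le\rho=o(\sqrt{\ln m})$. Every stable algorithm whose output has spread at most $\rho$ obtains coverage $o(s^*)$ w.h.p.*

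| Allowed spread | Optimum | Best at polynomial width | Width needed for $(1-o(1))s^*$ |
|---|---|---|---|
| $o(\sqrt{\ln m})$, including UCDR | $(1+o(1))s^*$ | $o(s^*)$ | $n^{(1-o(1))k}$ |
| $\omega(\sqrt{\ln m})$, including WUCDR | $(1+o(1))s^*$ | $(1+o(1))s^*$ | $1$ |

Table 1: Sequential search on Gaussian noise. The second row uses Theorem 2 with $\varepsilon$ tending slowly to zero.

The scale $\sqrt{\ln m}$ has a simple explanation. A halfspace holding $m^{o(1)}$ samples lies about $\sqrt{2\ln m}$ standard deviations out. Its membership changes almost completely when the score is perturbed by much more than $1/\sqrt{\ln m}$ standard deviations. With small spread, any fixed fraction of the genes causes such a perturbation, so the last genes erase earlier progress. With large spread, a few heavy genes settle which samples are in contention, and many light genes refine that choice.

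## 4 Conclusion and future works

On Gaussian noise, the weighted relaxation lowers the width needed for nearly optimal sequential search from $n^{(1-o(1))k}$ to 1. The change occurs at spread of order $\sqrt{\ln m}$. We have not determined the best coverage at spread $c\sqrt{\ln m}$ for a given constant $c$. We also have not analyzed Odin's own iteration, which revisits genes and restricts the center to a case. Finally, coexpression makes real genes strongly dependent, so $s^*$ should not be used directly as a significance threshold for real data. A version of these results for correlated genes would be useful.

## Supplementary materials

We assume throughout that $n$ is sufficiently large.

### S.1 Known inequalities

**Remark 1** (Gaussian isoperimetry [14]). *If $\mu(E)=\Phi(t)$, the Euclidean $b$-neighborhood of $E$ has measure at least $\Phi(t+b)$.*

**Remark 2** (Logarithmic Sobolev inequality [15]). *Let $f\ge0$ be a function of a standard normal variable, with $\sqrt f$ Lipschitz. With the convention $0/0=0$,*

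$$\operatorname{Ent}f:=\mathbb E f\ln f-\mathbb Ef\,\ln\mathbb Ef\le\tfrac12\mathbb E\,(f')^2/f .$$

**Remark 3** (Kolmogorov–Rogozin inequality [16]). *Suppose each of $h$ independent variables lies in any given unit interval with probability at most $0.8$. Then their sum lies in any given unit interval with probability at most $C_1/\sqrt h$, where $C_1$ is an absolute constant.*

### S.2 The probability that given gene sets carry clusters

For a gene set $G$, let $Q_G=\{\mathbf x:|x_j|\le D\text{ for all }j\in G\}$. The first lemma shows that the center, weights and radius contribute only $e^{o(D)}$ essentially different choices.

**Lemma 5.** *For each $G$ there is a family of at most $e^{o(D)}$ pairs $B^-\subseteq B^+$, depending only on the coordinates in $G$, with $\mu(B^+\setminus B^-)\le2/m$ and the following property. Every area $\mathcal A$ on $G$ with $\mu(\mathcal A\cap Q_G)\le D^2/m$ satisfies $B^-\subseteq\mathcal A\cap Q_G\subseteq B^+$ for some pair.*

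*Proof.* First suppose that $\mu(\mathcal A\cap Q_G)\ge1/m$. Moving each $c_j$ to the nearest point of $[-D,D]$ changes all distances on $Q_G$ by the same constant. Hence $\mathcal A\cap Q_G=E(1)$, where

$$E(t)=\{\mathbf x\in Q_G:f(\mathbf x)<t\},\qquad f(\mathbf x)=\sum_{j\in G}u_j|x_j-c_j|,\qquad u_j>0,\quad |c_j|\le D .$$

The set $E(1)$ lies in a box with sides $2/u_j$, and the normal density is below $1/2$. Therefore

$$\prod_j\max\{1,u_j\}\le m. \tag{1}$$

Put $\gamma=D^{-6}$. Contraction toward $\mathbf c$ by the factor $(1-\gamma)/(1+\gamma)$ maps $E(1+\gamma)$ into $E(1-\gamma)$. It multiplies volume by at least $1-2k\gamma$. It moves each coordinate by at most $4\gamma D$, so it multiplies the Gaussian density by at least $e^{-4k\gamma D^2}$. Since $k\le D$,

$$\mu\big(E(1+\gamma)\setminus E(1-\gamma)\big)=O(D^{-3})\,\mu(E(1-\gamma))\le1/m .$$

Put $g=D^{-9}$. Round $\max\{u_j,g\}$ up to an integer power $\tilde u_j$ of $1+g$. Round $c_j$ to the nearest multiple $\tilde c_j$ of $g/\tilde u_j$. Since $0\le\tilde u_j-u_j\le gu_j+2g$, the rounded function $\tilde f$ satisfies, on $Q_G$,

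$$|\tilde f-f|\le kg+gf+4kDg\le\tfrac{\gamma}{4}\max\{1,f\}.$$

Thus the sets $B^\pm=\{\mathbf x\in Q_G:\tilde f(\mathbf x)<1\pm\gamma/2\}$ satisfy

$$E(1-\gamma)\subseteq B^-\subseteq E(1)\subseteq B^+\subseteq E(1+\gamma).$$

Each $\tilde u_j\in[g,2m]$ has $D^{O(1)}$ possible values. Given $\tilde u_j$, there are at most $D^{O(1)}\max\{1,\tilde u_j\}$ values of $\tilde c_j$. By (1), the number of pairs is at most $mD^{O(k)}=e^{o(D)}$.

If $\mu(\mathcal A\cap Q_G)<1/m$, increase the radius until this measure equals $1/m$. Use the resulting $B^+$, together with $B^-=\emptyset$. □

The next lemma is the only point in the impossibility proofs where the bound on the spread is used.

**Lemma 6.** *Fix $\eta,\delta\in(0,1)$ and let $\rho=o(\sqrt{\ln m})$. Let $\mathcal A$ be an area of spread at most $\rho$ with $\mu(\mathcal A)\le m^{-1/2}$. Let $J$ consist of at least $\eta k$ of its genes, and let $B$ be a measurable set that does not depend on the coordinates in $J$. Then*

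$$\mu(\mathcal A\cap B)\le\delta\big(\mu(\mathcal A)+\mu(B)\big).$$

*Proof.* Scale the weights into $[1,\rho]$. Write $\mathcal A=\{U+V<r\}$, where $U$ collects the terms in $J$ and $V$ the others. Choose $u$ with $\Pr(U\le u)=\delta$. Since $U$ is independent of $B$,

$$\mu(\mathcal A\cap B)\le\delta\mu(B)+\Pr(V<r-u).$$

It remains to bound the last probability, which we may assume is positive.

Each term of $U$ has density at most $2/\sqrt{2\pi}<0.8$. By Remark 3 there is a constant $\kappa=\kappa(\eta,\delta)>0$ with $\Pr(U\le u-\kappa\sqrt k)\ge\delta/2$. Write $\Pr(V<r-u)=\Phi(t)$ and $t'=t+\kappa/\rho$. Here $t$ is finite, because $\mu(\mathcal A)<\delta$. The function $V$ is $\rho\sqrt k$-Lipschitz, so Remark 1 gives

$$\mu(\mathcal A)\ge\tfrac\delta2\Pr(V<r-u+\kappa\sqrt k)\ge\tfrac\delta2\Phi(t').$$

As $\mu(\mathcal A)\le m^{-1/2}$, it follows that $t'\le-\frac12\sqrt{\ln m}$. Comparing normal densities gives $\Phi(t'-b)\le e^{-b|t'|}\Phi(t')$ for $b\ge0$. Hence

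$$\Phi(t)\le\frac2\delta\exp\Big(-\frac{\kappa\sqrt{\ln m}}{2\rho}\Big)\mu(\mathcal A)\le\delta\mu(\mathcal A).\qquad\square$$

Given $\rho$, call $G$ *$s$-good* if it carries a unicolor cluster of spread at most $\rho$ and coverage at least $s$. The next lemma applies to sets drawn from any pool of independent Gaussian genes sharing the same labels.

**Lemma 7.** *Let $s=O(D)$. The following bounds hold uniformly over gene sets of size at most $k$.*

*(a) For any $\rho\le\infty$, a given set is $s$-good with probability at most $p^se^{o(D)}$.*

*(b) Fix $L$ and $\eta\in(0,1)$, and let $\rho=o(\sqrt{\ln m})$. If $|G_b\setminus G_a|\ge\eta k$ for all $a<b$, then $G_1,\dots,G_L$ are all $s$-good with probability at most $p^{Ls}e^{o(D)}$.*

*Proof.* We prove (b). For $L=1$ the argument does not use Lemma 6, and so it also proves (a).

Outside an event of probability $e^{-\Omega(D^2)}$, two things hold. All samples lie in every $Q_{G_a}$. Also, every set $B^-$ from Lemma 5 of measure at least $(D^2-2)/m$ contains a control. An area with $\mu(\mathcal A\cap Q_{G_a})>D^2/m$ contains such a $B^-$, as we see by shrinking its radius. So every unicolor cluster on $G_a$ has $\mu(\mathcal A\cap Q_{G_a})\le D^2/m$ and is enclosed by a pair.

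For each $a$, fix a pair $B_a^\pm$ that encloses some area $\mathcal A_a$ on $G_a$ with this measure bound and with spread at most $\rho$. There are at most $e^{o(D)}$ choices. We bound the probability of the event $\mathcal E$ that every $B_a^-$ contains no control and every $B_a^+$ contains at least $s$ cases.

Put $\sigma=\sum_a\mu(B_a^+)$ and $\tau=\sum_{a<b}\mu(B_a^+\cap B_b^+)$. We have $\mu(B_b^+\setminus\mathcal A_b)\le2/m$ and $\mu(\mathcal A_b)\le\mu(B_b^+)+1/m\le m^{-1/2}$. Apply Lemma 6 to $\mathcal A_b$ and $B_a^+$ with $J=G_b\setminus G_a$. For any fixed $\delta\in(0,1)$ this gives

$$\tau\le\delta L\sigma+3L^2/m. \tag{2}$$

Fix $\zeta\in(1,1/p)$, and let $d(\mathbf x)$ count the sets $B_a^+$ containing $\mathbf x$. Give a case at $\mathbf x$ the value $\xi=\zeta^{d(\mathbf x)}$. Give a control the value $\xi=0$ if it lies in some $B_a^-$, and $\xi=1$ otherwise. We have

$$\zeta^d\le1+(\zeta-1)d+\zeta^L\binom d2,\qquad \mu\Big(\bigcup_aB_a^-\Big)\ge\sigma-\frac{2L}m-\tau .$$

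Therefore

$$\mathbb E\xi\le1-(1-p\zeta)\sigma+(\zeta^L+1)\tau+2L/m .$$

By (2) with $\delta$ small enough, $\mathbb E\xi\le1+O(1/m)$.

On $\mathcal E$, the product of the $m$ independent values $\xi$ is at least $\zeta^{Ls}$. Markov's inequality gives $\Pr(\mathcal E)=O(\zeta^{-Ls})$. Now sum over the choices of pairs. Since $s=O(D)$ and $\zeta$ may be arbitrarily close to $1/p$, the claim follows. □

### S.3 Proofs of Theorems 3 and 1

*Proof of Theorem 3(a).* Fix $\eta\in(0,1/2)$ and put

$$h=\lceil\eta k\rceil,\qquad s=\Big\lceil\frac{\ln W+6\eta D}{\ln(1/p)}\Big\rceil .$$

It suffices to show that w.h.p. the output gene set is not $s$-good. By Lemma 7(a) and a union bound, w.h.p. no set of fewer than $h$ genes is $s$-good.

**No partial solution is promising.** For $|G|\le k-h$, let $\varphi(G)$ be the probability that $G$ together with $h$ fresh Gaussian genes is $s$-good, conditional on the labels and the columns in $G$. Apply Lemma 7(b) to $L=\lceil2/\eta\rceil$ independent completions of $G$. It gives $\mathbb E\varphi(G)^L\le p^{Ls}e^{o(D)}$, so

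$$\Pr\big(\varphi(G)>p^se^{\eta D}\big)\le e^{-2D+o(D)} .$$

There are at most $e^{D+o(D)}$ sets $G$. Hence w.h.p. all of them satisfy

$$\varphi(G)\le p^se^{\eta D}. \tag{3}$$

**Unread genes are nearly fresh.** Condition on the history after $t\le n-1$ steps, including the labels, the seed and the tags of the genes read. The unread pairs (column, tag) are independent. Each has its original law, conditioned on losing all $t$ priority comparisons. Let $\nu_t$ be the probability of that condition under the original law, with $\nu_0=1$.

Given the earlier history, $\nu_t/\nu_{t-1}$ is distributed as the maximum of $n-t+1$ independent uniform variables. Therefore

$$\mathbb E\,\nu_{n-1}^{-1}=\prod_{u=2}^n\frac u{u-1}=n .$$

So w.h.p. $\nu_t\ge n^{-2}$ for all $t\le n-1$.

**The union bound.** Call time $t$ *regular* if $\nu_t\ge n^{-2}$ and every listed set of size at most $k-h$ satisfies (3). Regularity is determined by the history, and w.h.p. all times are regular.

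At a regular time, any $h$ unread columns have joint conditional density at most $n^{2h}$ relative to fresh columns. The conditional probability that some listed set can be completed to an $s$-good set by $h$ unread genes is therefore at most

$$W\cdot n^h\cdot n^{2h}\cdot p^se^{\eta D}\le e^{-2\eta D+o(D)} .$$

Summing over $t$, w.h.p. no such completion exists at any time.

An $s$-good output with at least $h$ genes would provide one. Indeed, remove its last $h$ genes in reading order. What remains was on the list just before the first of those genes was read. □

*Proof of Theorem 3(b).* Fix $\eta\in(0,1/2)$. Form $k$ blocks of $N=\lfloor n/k\rfloor$ genes, and consider sets with one gene in each block. Greedy selection gives at least

$$N^k/(2^kN^{\eta k})=e^{(1-\eta-o(1))D}$$

such sets, any two of which differ in at least $\eta k$ blocks. Keep as many of them as possible, up to $W$. Their number $W'$ satisfies $\ln W'\ge\ln W-\eta D-o(D)$.

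Put $s=\lfloor(\ln W'-\eta D)/\ln(1/p)\rfloor$. It suffices to find coverage $s$, and we may assume $s\ge1$. Define $\vartheta$ by $\Phi(-\vartheta)=s/m$, so that $\vartheta^2=(2-o(1))\ln m$. Let $H_G=\{\sum_{j\in G}x_j>\vartheta\sqrt k\}$. Let $\mathcal E_G$ be the event that $H_G$ contains exactly $s$ samples, all of them cases. Since $s^2=o(m)$,

$$P:=\Pr(\mathcal E_G)=(1+o(1))e^{-s}\frac{(ps)^s}{s!}=p^se^{-o(D)} .$$

In particular $W'P\to\infty$.

For distinct kept sets $G$ and $G'$, the two sums have correlation at most $1-\eta$. A Gaussian tail bound for their total gives

$$v:=\mu(H_G\cap H_{G'})\le e^{-\vartheta^2/(2-\eta)}=o(1/m).$$

Sum over the number $t$ of samples in the intersection, and use $s!/(s-t)!\le s^t$:

$$\Pr(\mathcal E_G\cap\mathcal E_{G'})\le(1+o(1))e^{-2s}\sum_{t=0}^s\frac{(mpv)^t(ps)^{2s-2t}}{t!\,((s-t)!)^2}\le(1+o(1))P^2e^{mv/p}=(1+o(1))P^2 .$$

By Chebyshev's inequality, w.h.p. some $\mathcal E_G$ occurs. By Section 2.1, w.h.p. $H_G$ agrees on the data with an unweighted area. □

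*Proof of Theorem 1.* Theorem 3(b) with $W=n^k$ gives the lower bound for UCDR, and hence for WUCDR. For the upper bound, fix $\eta>0$ and apply Lemma 7(a) with $\rho=\infty$ and $s=\lceil(1+\eta)s^*\rceil$. Summing over the $e^{D+o(D)}$ gene sets gives probability at most $e^{-\eta D+o(D)}$. □

### S.4 Proof of Theorem 2

Implied constants may depend on $\varepsilon$ and $p$.

**Total information.** We have $\theta\to\infty$ and $\theta^2\le2\ln m$. The function $\psi$ equals 1 below $\theta-\varepsilon/\theta$. By the normal tail asymptotics,

$$q':=\Pr(X_1>\theta-\varepsilon/\theta)=(1+o(1))e^\varepsilon q .$$

Thus $a=1-p+O(q)$.

The number $F(1)$ is the mean relative entropy of Bernoulli$(1-a\psi(X_1))$ with respect to Bernoulli$(p)$. This relative entropy is $O(q^2)$ where $\psi=1$. By convexity it is at most $\ln(1/p)$ elsewhere. Since $e^\varepsilon(1-4\varepsilon)<1-3\varepsilon$, we obtain $mF(1)\le(1-3\varepsilon)D$, and so $\Gamma(1)\le(1-2\varepsilon)D$.

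**The spread.** For $t<t'$, taking entropy over an independent standard normal $g$,

$$F(t')-F(t)=\mathbb E\sum_y\operatorname{Ent}_g\pi_{t'}\big(y\mid X_t+\sqrt{t'-t}\,g\big).$$

The function $\pi_{t'}$ is a Gaussian average of $\pi_1$. Remark 2 and the Cauchy–Schwarz inequality therefore give

$$0\le F(t')-F(t)\le\frac{t'-t}2\,\mathbb E\sum_y\frac{(\partial_b\pi_1(y\mid X_1))^2}{\pi_1(y\mid X_1)} .$$

The last sum vanishes outside $[\theta-\varepsilon/\theta,\theta]$. Inside, it is $O(\theta^2)$, because $(\psi')^2/\psi=4\theta^2/\varepsilon^2$ and $1-a\psi\ge p/2$. So $mF$ is nondecreasing, with Lipschitz constant $O(mq'\theta^2)=O(D\ln m)$.

All difference quotients of $\Gamma$ thus lie between $\varepsilon D$ and $O(D\ln m)$. The intervals $[t_{j-1},t_j]$ have equal $\Gamma$-increments. Their lengths $w_j^2$ therefore differ by a factor $O(\ln m)$, which proves the bound on the spread. Moreover $I_j:=F(t_j)-F(t_{j-1})$ satisfies

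$$mI_j\le\Gamma(1)/k\le(1-2\varepsilon)\ln n. \tag{4}$$

**The likelihood ratios are small.** Let $\mathbb P^*$ be the law of $m$ independent artificial samples $(y,x_1,\dots,x_k)$, where $x_j=(X_{t_j}-X_{t_{j-1}})/w_j$. For one sample, the density of $x_j$ given $y,x_1,\dots,x_{j-1}$, relative to the standard normal law, is

$$R_j=\frac{\pi_{t_j}(y\mid X_{t_j})}{\pi_{t_{j-1}}(y\mid X_{t_{j-1}})} .$$

The corresponding density for the whole column is $\Lambda_j$. Put $M=n^{1-\varepsilon}$. We claim that

$$\mathbb P^*(\Lambda_j\le M\text{ for all }j)\to1. \tag{5}$$

If $R_j>D^3$, its denominator is below $D^{-3}$. This is impossible for a case, whose conditional probability is always at least $1-a$. For a control it requires $\mathbb E[1-\psi(X_1)\mid X_{t_{j-1}}]>1/2$, which has probability at most $2q'$. Given such a value of $X_{t_{j-1}}$ with denominator below $D^{-3}$, a control occurs with probability below $D^{-3}$. So the probability that $R_j>D^3$ for some sample and some $j$ is at most $2mkq'D^{-3}=o(1)$.

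Put $\lambda=\varepsilon/(30\ln D)$ and $\chi=(1+\lambda)D^{3\lambda}\le e^{\varepsilon/5}$. For $0\le x\le D^3$,

$$x^{1+\lambda}\le1+(1+\lambda)(x-1)+\lambda\chi\,(x\ln x-x+1).$$

Indeed, the two sides agree to first order at $x=1$, and the right side has the larger second derivative on this range. For $x>D^3$ the right side is positive.

Let $\mathbb E_0$ denote expectation when $x_j$ is replaced by an independent standard normal. Then $\mathbb E_0R_j=1$ and $\mathbb E_0R_j\ln R_j=I_j$. Hence

$$\mathbb E^*\big[R_j^\lambda\mathbf 1\{R_j\le D^3\}\big]=\mathbb E_0\big[R_j^{1+\lambda}\mathbf 1\{R_j\le D^3\}\big]\le1+\lambda\chi I_j .$$

By independence, Markov's inequality and (4), the probability that $\Lambda_j>M$ while all its factors are at most $D^3$ is at most

$$\exp\big(\lambda(\chi mI_j-\ln M)\big)\le\exp(-\lambda\varepsilon\ln n/2)=o(1/k).$$

The last step uses $\ln D=O(\ln\ln n)$. This proves (5).

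**The algorithm reproduces $\mathbb P^*$.** A fresh column has $\mathbb E\Lambda_j=1$, so each trial is accepted with probability at most $1/M$. Given the past, the subprobability density of the column accepted in block $j$, relative to a fresh column, is therefore at least

$$\frac{\min\{\Lambda_j,M\}}M\sum_{i=0}^{N-1}\Big(1-\frac1M\Big)^i\ge(1-e^{-N/M})\,\Lambda_j\mathbf 1\{\Lambda_j\le M\}.$$

The real and artificial labels have the same law. Let $\mathcal E$ be any event concerning the labels and the selected columns. Multiplying the bounds over the blocks gives

$$\Pr(\text{no failure, and }\mathcal E)\ge(1-e^{-N/M})^k\,\mathbb P^*(\mathcal E,\ \Lambda_j\le M\text{ for all }j)\ge\mathbb P^*(\mathcal E)-o(1).$$

Under $\mathbb P^*$, no control has final score above $\theta$. The number of scores above $\theta$ is binomial with mean $(1-4\varepsilon)s^*\to\infty$, so w.h.p. it is at least $(1-5\varepsilon)s^*$. Taking $\mathcal E$ to be the intersection of these two events completes the proof. □

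### S.5 Proof of Theorem 4

Suppose the theorem fails. Then for some fixed $\beta\in(0,1)$ and infinitely many $n$, the set $G(Z)$ is $s$-good with probability at least $\beta$, where $s=\lceil\beta s^*\rceil$. With $\alpha$ from the definition of stability, put

$$\eta=\beta/4,\qquad L=\lceil4/\beta\rceil,\qquad b=\Big\lceil\frac{L+1}{\eta\alpha}\Big\rceil,\qquad T=2Lb=o(k).$$

Keep the labels and seed, and resample repeatedly to obtain $Z_0,\dots,Z_T$. Regard each redrawn column as a new gene. All genes then come from a pool of $n(T+1)=n^{1+o(1)}$ independent columns. Let $G_t$ be the output gene set on $Z_t$, viewed as a subset of the pool.

Call a step *smooth* if both of its output sets are $s$-good and each has at most $\eta k$ genes outside the other. We bound the probability that all steps are smooth in two ways.

**Lower bound.** Condition on the labels, the seed, the redrawn positions and the retained columns. Two consecutive data sets are then independent and identically distributed. By Jensen's inequality, both outputs are $s$-good with probability at least $\beta^2$. Each output has at most $\alpha k=o(k)$ redrawn positions in expectation. With stability, this shows that a step is smooth with probability at least $\beta^2/2$.

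Given the labels and seed, the chain is stationary and reversible. Its transition operator $K$, restricted to smooth steps, is self-adjoint. Since $T$ is even, the spectral theorem and Jensen's inequality give $\langle1,K^T1\rangle\ge\langle1,K1\rangle^T$. Averaging over the labels and seed, and using Jensen's inequality again,

$$\Pr(\text{all steps are smooth})\ge(\beta^2/2)^T=e^{-o(k)}. \tag{6}$$

**Upper bound.** Let $\tau_1=0$ and $U_a=G_{\tau_1}\cup\dots\cup G_{\tau_a}$. Let $\tau_{a+1}$ be the first time after $\tau_a$ at which the output has at least $\eta k$ genes outside $U_a$, or $\infty$ if there is none. Consider three events.

1. *Some set of at most $2\eta k$ pool genes is $s$-good.* By Lemma 7(a), this has probability at most $e^{(2\eta-\beta)D+o(D)}=e^{-\Omega(D)}$.

2. *For some $a<L$ with $\tau_a\le(a-1)b$, more than $\eta k$ genes of $U_a$ are still present at time $\tau_a+b$.* Resampling after $\tau_a$ is independent of the past. So this has probability at most $L2^{Lk}(1-\alpha)^{b\eta k}\le Le^{-k}$.

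3. *The pool contains $L$ sets, all $s$-good, such that each after the first has between $\eta k$ and $2\eta k$ genes outside the union of its predecessors.* There are at most $e^{D+o(D)}$ choices for the first set and $2^{Lk}e^{2\eta D+o(D)}$ for each later set. By Lemma 7(b), the probability is at most $e^{(1+2\eta L-\beta L)D+o(D)}\le e^{-D+o(D)}$.

Suppose all steps are smooth and neither of the first two events occurs. If $a<L$ and $\tau_a\le(a-1)b$, then $G_{\tau_a+b}$ has more than $2\eta k$ genes, of which at most $\eta k$ lie in $U_a$. So $\tau_{a+1}\le ab$, and by induction $\tau_L\le T$. Smoothness and the minimality of $\tau_{a+1}$ show that $G_{\tau_{a+1}}$ has at most $2\eta k$ genes outside $U_a$. Thus the third event occurs.

It follows that all steps are smooth with probability at most $Le^{-k}+e^{-\Omega(D)}$. Since $k\to\infty$, this contradicts (6). □
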